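# SaNN Revisited: A Short Proof of Equivalence with the Simplicial Weisfeiler-Lehman Test

Claude

*Autonomous unpublished manuscript*

## Abstract

Simplicial-aware neural networks (SaNNs) embed the simplices of a simplicial complex using features that are aggregated once, before training. The main theorem of Gurugubelli & Chepuri (2024) states that a SaNN built from injective functions is as powerful as the simplicial Weisfeiler-Lehman (SWL) test. In this work, we prove the theorem from the definitions, with one short induction in each direction. The proof uses no intermediate test and no external result. It requires only two of the four neighborhood aggregators to be injective, and it shows that depth $2t$ suffices to match $t$ rounds of the test. The same argument gives the comparison with the Weisfeiler-Lehman (WL) graph test.

## 1 Introduction

Graph neural networks with injective updates distinguish the same graphs as the WL test (Xu et al., 2019; Morris et al., 2019). Bodnar et al. (2021) extended this correspondence to simplicial complexes by introducing the SWL test and message passing simplicial networks (MPSNs). In both settings, a layer of the network receives the same data as a round of the test, so the two can be compared step by step.

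SaNN (Gurugubelli & Chepuri, 2024) receives less data in two respects. First, the SWL test pairs each upper or lower neighbor of a simplex with the coface or face that they share, and SaNN does not. Second, the SWL test keeps the previous color of a simplex, whereas the SaNN recursion discards its previous feature. A proof of equivalence has to recover both.

**Contributions:** Our results are as follows.

- We give a direct proof that SaNN is as powerful as the SWL test. The idea is to prove that the round-$t$ color can be read from the feature at *every* depth $s\ge 2t$. The induction hypothesis then supplies the discarded color, and two aggregation steps supply the missing pairs.
- We weaken the hypotheses. The upper and lower aggregators may be arbitrary, and so may the transformations of all hops but the last.
- We prove in the same way that SaNN is strictly more powerful than the WL test.

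**Related Works:** The original argument (Gurugubelli & Chepuri, 2024, Appendix E) has three lemmas. It introduces a test without pairs and compares it with MPSN in both directions, using two theorems of Bodnar et al. (2021). It then unrolls that test into multi-hop neighborhoods and compares the result with SaNN. We need none of these steps. The first lemma, which asserts that the pairs can be dropped round by round, is in fact false as stated (Remark 1).

The closest earlier proof is that of Baris (2026, Theorem 4.1), who shows that $2t$ rounds of color refinement on the Hasse graph determine $t$ rounds of SWL. The way we recover pairs, by listing the neighbors of a shared face or coface and deleting one copy of the simplex's own color, appears there and is not new. Factor-two simulations also occur in Bodnar et al. (2021) and Jogl et al. (2023). Vialle et al. (2026, Theorem 2) show that boundary and co-boundary messages suffice for the cellular test.

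All these results concern updates that keep the previous color. Applying them to SaNN would take a further induction, comparing SaNN with an intermediate test. Our induction hypothesis removes both that test and that comparison. The easy direction, that SaNN is at most as powerful as SWL, is the standard argument of Xu et al. (2019) and Morris et al. (2019).

## 2 Background

**Simplicial Complex:** A simplicial complex is a finite family of non-empty finite sets that is closed under taking non-empty subsets. A member $\sigma$ with $k+1$ elements is a $k$-simplex, or a simplex of order $k$. It has four neighborhoods:

- the boundary $\mathcal B(\sigma)$, consisting of the $(k-1)$-simplices contained in $\sigma$;
- the co-boundary $\mathcal C(\sigma)$, consisting of the $(k+1)$-simplices containing $\sigma$;
- the upper neighborhood $\mathcal U(\sigma)$, consisting of the $k$-simplices $\tau$ with $\sigma\cup\tau\in\mathcal C(\sigma)$;
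- the lower neighborhood $\mathcal L(\sigma)$, consisting of the $k$-simplices $\tau$ with $\sigma\cap\tau\in\mathcal B(\sigma)$.

**Colorings:** Fix two complexes $\mathcal K_1$ and $\mathcal K_2$. A coloring is any function $a$ on the simplices of their disjoint union. It *distinguishes* the complexes if, for some $k$, its histograms on their $k$-simplices differ. For $\mathcal N\in\{\mathcal B,\mathcal C,\mathcal U,\mathcal L\}$, define the multiset
$$a_{\mathcal N}(\sigma)=\{\!\{a(\tau):\tau\in\mathcal N(\sigma)\}\!\}.$$
Define also the multisets of pairs
$$a_\uparrow(\sigma)=\{\!\{(a(\tau),a(\sigma\cup\tau)):\tau\in\mathcal U(\sigma)\}\!\},\qquad a_\downarrow(\sigma)=\{\!\{(a(\tau),a(\sigma\cap\tau)):\tau\in\mathcal L(\sigma)\}\!\}.$$

We say that $a$ *determines* $b$ if $b(\sigma)$ is a function of $a(\sigma)$ and the order of $\sigma$. This relation is transitive. If $a$ determines $b$, then applying that function to each element of a multiset shows that $a_{\mathcal N}$ determines $b_{\mathcal N}$, and that $a$ distinguishes the complexes whenever $b$ does.

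**The SWL and WL Tests:** The SWL test starts from a constant coloring $c^{(0)}$ and, with an injective HASH, sets
$$c^{(t+1)}=\mathrm{HASH}\big(c^{(t)},\,c^{(t)}_{\mathcal B},\,c^{(t)}_{\mathcal C},\,c^{(t)}_\downarrow,\,c^{(t)}_\uparrow\big).\tag{1}$$
The WL test colors only the nodes. It starts from a constant $w^{(0)}$ and sets $w^{(t+1)}=\mathrm{HASH}(w^{(t)},w^{(t)}_{\mathcal U})$. A test distinguishes two inputs if one of its colorings does. Pooling all orders into one SWL histogram gives the same test, since from round one onward a color records $|\mathcal B(\sigma)|$ and hence the order.

## 3 The SaNN Model

**Precomputed Features:** As in Section 4.1 of Gurugubelli & Chepuri (2024), the comparison with the tests is made on unoriented complexes with a constant input feature $x^{(0)}$. For a $k$-simplex $\sigma$, the features are computed recursively as
$$x^{(s+1)}(\sigma)=\phi\Big(f_{k,\mathcal U}\big(x^{(s)}_{\mathcal U}(\sigma)\big),\ f_{k,\mathcal L}\big(x^{(s)}_{\mathcal L}(\sigma)\big),\ f_{k,\mathcal B}\big(x^{(s)}_{\mathcal B}(\sigma)\big),\ f_{k,\mathcal C}\big(x^{(s)}_{\mathcal C}(\sigma)\big)\Big),\tag{2}$$
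where each aggregator $f_{k,\mathcal N}$ is a function of a possibly empty multiset. Thus each hop aggregates the features of the previous hop, as in equations (6) and (30) of that paper.

**Learned Embeddings:** The embedding of depth $T$ is
$$h^{(T)}(\sigma)=\Theta_k\Big(g_k^{(0)}\big(x^{(0)}(\sigma)\big),\ldots,g_k^{(T)}\big(x^{(T)}(\sigma)\big)\Big).\tag{3}$$
Injectivity will be needed only on arguments that actually occur. There are countably many of these over all complexes, so injective real-valued choices exist.

## 4 Theoretical Characterization of SaNN

We keep the numbering of the original theorems and begin with graphs. A graph is lifted to its clique complex, whose simplices are its cliques.

**Theorem 4.1.** *If $f_{0,\mathcal U}$, $f_{0,\mathcal C}$, $\phi$, $\Theta_0$ and all $g_0^{(s)}$ are injective, then SaNN is strictly more powerful than the WL test. That is, $h^{(T)}$ determines $w^{(T)}$ on nodes, and SaNN distinguishes a pair of graphs that WL does not. If $f_{1,\mathcal C}$ is also injective and $T\ge2$, the node embeddings alone distinguish that pair.*

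The proof is in Appendix A. The main theorem is the following, and its proof does not use Theorem 4.1.

**Theorem 4.2.** *If $f_{k,\mathcal B}$, $f_{k,\mathcal C}$, $\phi$, $g_k^{(T)}$ and $\Theta_k$ are injective for every $k$, then SaNN is as powerful as the SWL test. More precisely:*

*(a) $c^{(T)}$ determines $h^{(T)}$, even without injectivity;*

*(b) $h^{(T)}$ determines $c^{(t)}$ whenever $T\ge 2t$.*

*Hence complexes that SWL does not distinguish are not distinguished by SaNN at any depth. Complexes that SWL distinguishes in round $t$ are distinguished by SaNN at every depth $T\ge2t$.*

The proof is in Appendix B. For part (b), we observe that whatever can be read from the features at one depth can be collected over boundaries and co-boundaries at the next. One SWL round amounts to doing this twice.

The original theorem assumes that all functions in (2) and (3) are injective, so it follows from Theorem 4.2. Its statement does not specify the depth. Some dependence of the depth on the complexes is unavoidable by part (a), because SWL can need arbitrarily many rounds (Baris, 2026, Theorem 4.3).

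The original proof also suggests three variants of the statement: taking $T=t$, allowing arbitrary input features, and replacing the recursion by multisets of input features over multi-hop neighborhoods. Appendix C shows that each variant is false. Those examples play no part in the proofs.

## 5 Conclusions

The equivalence of SaNN and the SWL test follows from two short inductions, once the induction hypothesis covers all sufficiently large depths. The proof shows that the boundary and co-boundary aggregators carry the full distinguishing power of the model. We have not determined whether the bound $2t$ can be lowered when all four aggregators are injective, beyond showing that $t$ does not suffice.

## A Proof of Theorem 4.1

We show by induction on $t$ that, on nodes, $x^{(s)}$ determines $w^{(t)}$ for every $s\ge t$. This holds for $t=0$ because $w^{(0)}$ is constant. Assume it for $t$, and let $s\ge t+1$. Then $x^{(s)}$ determines $w^{(t)}$. By injectivity it also determines $x^{(s-1)}_{\mathcal U}$, which determines $w^{(t)}_{\mathcal U}$. So it determines $w^{(t+1)}$. Since $h^{(T)}$ determines $x^{(T)}$ on nodes, it determines $w^{(T)}$.

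For strictness, take the standard example of a hexagon and two disjoint triangles. Both are 2-regular on six nodes, so WL does not distinguish them. Only the second clique complex has 2-simplices, so SaNN does.

Finally, the edges of the hexagon have empty co-boundaries and those of the triangles do not. If $f_{1,\mathcal C}$ is injective, then $x^{(1)}$ takes disjoint sets of values on the two edge sets. By injectivity of $f_{0,\mathcal C}$ and $\phi$, the same holds for $x^{(2)}$ on the two node sets, and hence for $h^{(T)}$ when $T\ge2$. $\square$

## B Proof of Theorem 4.2

**(a)** We show by induction that $c^{(s)}$ determines $x^{(s)}$. This holds for $s=0$ because $x^{(0)}$ is constant. By (1), $c^{(s+1)}$ determines all four multisets $c^{(s)}_{\mathcal N}$; for $\mathcal U$ and $\mathcal L$, drop the second entry of each pair. It therefore determines all four $x^{(s)}_{\mathcal N}$, and so $x^{(s+1)}$. Since $c^{(T)}$ determines all earlier colors, it determines $x^{(0)},\ldots,x^{(T)}$, and hence $h^{(T)}$.

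**(b)** By injectivity, $h^{(T)}$ determines $x^{(T)}$. It therefore suffices to prove, by induction on $t$, that
$$x^{(s)}\text{ determines }c^{(t)}\text{ for every }s\ge 2t.\tag{4}$$
Also by injectivity, $x^{(s+1)}$ determines $x^{(s)}_{\mathcal B}$ and $x^{(s)}_{\mathcal C}$. So, for any coloring $a$,
$$\text{if }x^{(s)}\text{ determines }a,\text{ then }x^{(s+1)}\text{ determines }a_{\mathcal B}\text{ and }a_{\mathcal C}.\tag{5}$$

Claim (4) holds for $t=0$ because $c^{(0)}$ is constant. Assume it for $t$, write $c=c^{(t)}$, and let $s\ge2t+2$. Each of $x^{(s-2)}$, $x^{(s-1)}$ and $x^{(s)}$ determines $c$. By (5), $x^{(s-1)}$ determines $d=(c,c_{\mathcal B},c_{\mathcal C})$. By (5) again, $x^{(s)}$ determines $(c,d_{\mathcal B},d_{\mathcal C})$.

This triple determines every argument of (1). The first entries in $d_{\mathcal B}$ and $d_{\mathcal C}$ give $c_{\mathcal B}$ and $c_{\mathcal C}$. The upper neighbors of $\sigma$ are the simplices $\tau\in\mathcal B(\delta)\setminus\{\sigma\}$ with $\delta\in\mathcal C(\sigma)$, and each arises from exactly one $\delta$, namely $\sigma\cup\tau$. Hence
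$$c_\uparrow(\sigma)=\biguplus_{\delta\in\mathcal C(\sigma)}\big\{\!\!\big\{(\gamma,c(\delta)):\gamma\in c_{\mathcal B}(\delta)-\{\!\{c(\sigma)\}\!\}\big\}\!\!\big\},$$
where $\uplus$ adds multiplicities and the minus sign removes one copy. The right side depends only on $c(\sigma)$ and $d_{\mathcal C}(\sigma)$. Exchanging $\mathcal B$ with $\mathcal C$, and $\sigma\cup\tau$ with $\sigma\cap\tau$, gives $c_\downarrow(\sigma)$ from $c(\sigma)$ and $d_{\mathcal B}(\sigma)$. Thus $x^{(s)}$ determines $c^{(t+1)}$. $\square$

## C Remarks on the Statement of Theorem 4.2

All complexes in this appendix are triangle-free graphs.

**Remark 1.** *Depth $T=t$ does not suffice to match $t$ rounds of SWL.*

For $i,j\in\{1,2,3\}$, form a tree $P_{ij}$ from a path $p,u,v,q$ by attaching $i$ leaves to $p$, one leaf to $v$, and $j-1$ leaves to $q$. The color $c^{(1)}$ records exactly the degree of a node and the number $|\mathcal L(e)|$ for an edge $e$. In these terms,
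$$c^{(1)}_\downarrow(uv)=\{\!\{(i+1,2),(j+1,3),(2,3)\}\!\},\qquad c^{(1)}_{\mathcal L}(uv)=\{\!\{i+1,\,j+1,\,2\}\!\}.$$
So $c^{(2)}(uv)$ records the ordered pair $(i,j)$, whereas $h^{(2)}(uv)$ is the same in $P_{ij}$ and $P_{ji}$. The remaining simplices on the side of $u$ have $c^{(2)}$-colors that depend only on $i$. Those on the side of $v$ have colors that depend only on $j$.

Now compare $P_{12}\sqcup P_{23}\sqcup P_{31}$ with $P_{21}\sqcup P_{32}\sqcup P_{13}$. Away from the three edges $uv$, their $c^{(2)}$-histograms agree, and hence so do their $h^{(2)}$-histograms. On those edges, the $h^{(2)}$-histograms agree and the $c^{(2)}$-histograms differ. The edge $uv$ in $P_{12}$ and $P_{21}$ also contradicts Lemma E.1 of Gurugubelli & Chepuri (2024).

**Remark 2.** *With arbitrary input features $c^{(0)}=x^{(0)}$, the equivalence can fail at every depth.*

In the complete bipartite graph $K_{2,4}$, give the two hubs the feature $2$. Assign a pair of bits $\alpha\beta$ to each of the four other nodes, so that each bit equals $1$ exactly twice. Give that node the feature $\alpha$ and both of its edges the feature $\beta$.

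Under (2), a hub receives multisets that do not depend on the assignment. Any other node receives data that depend only on its $\beta$. An edge receives data that depend only on its $\alpha$, because its four lower neighbors always carry each value of $\beta$ twice. The two bits have exchanged roles, and the argument repeats at every hop. So $h^{(T)}$ is constant on hubs, and on the other nodes and on the edges it depends only on $\alpha\beta$.

Let $\mathcal K_1$ consist of two copies labeled $00,01,10,11$. Let $\mathcal K_2$ consist of one copy labeled $00,00,11,11$ and one labeled $01,01,10,10$. Each pair occurs twice in each complex, so SaNN never distinguishes them. SWL does so in one round, since $c^{(0)}_\uparrow$ at a hub lists the four pairs of its copy.

If the input is appended to the feature at every hop, the base cases in Appendix B hold for arbitrary inputs, and the same proof applies.

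**Remark 3.** *The recursion cannot be replaced by multisets of input features over multi-hop neighborhoods, and summation cannot replace injective aggregation.*

With a constant input, such multisets record only the sizes of the neighborhoods. If neighborhoods are sets, their two-hop sizes distinguish an 8-cycle from two 4-cycles, which SWL does not. If they are counted with multiplicity, their sizes are walk counts, which are also what the summation architecture of Gurugubelli & Chepuri (2024, Section 4.1) computes. Chen et al. (2020, Proposition 1) showed that ordinary walk counts can miss distinctions made by WL. The following example covers all four adjacencies.

Let $V_1,V_2,V_3,Y$ be copies of $\mathbb Z_6$, let $Z=\mathbb Z_3$, and put $V=V_1\cup V_2\cup V_3$. Form $G$ by joining $n\in V_i$ to $n,\ldots,n+i-1$ in $Y$ and to $n,\ldots,n+3-i$ in $Z$. The nodes $0,3\in Y$ have disjoint neighborhoods. Form $G'$ by letting $0$ trade its $V_1$-neighbor and one of its $V_3$-neighbors for both $V_2$-neighbors of $3$.

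In both graphs the degrees on $V,Y,Z$ are $4,6,12$, and $V_1$ consists of the nodes with exactly one neighbor of degree $6$. Only $G'$ has a node of degree $6$ with no neighbor in $V_1$. So WL, and hence SWL, distinguishes the graphs.

Let $\ell$ equal $i$ on $V_i$ and $0$ elsewhere. In both graphs the adjacency matrix $A$ satisfies
$$A\mathbf 1_V=6\,\mathbf 1_Y+12\,\mathbf 1_Z,\quad A\ell=14\,\mathbf 1_Y+20\,\mathbf 1_Z,\quad A\mathbf 1_Y=\ell,\quad A\mathbf 1_Z=4\,\mathbf 1_V-\ell,$$
and the degree matrix $D$ multiplies these four vectors by $4,4,6,12$. For a node function $y$, define the edge function $\hat y(uv)=y(u)+y(v)$. Summing $y$ over $\mathcal U$ and $\mathcal B$ gives $Ay$ and $\hat y$. Summing $\hat y$ over $\mathcal C$ and $\mathcal L$ gives $(A+D)y$ and $\hat z$, where $z=(A+D-2I)y$.

Every iterated sum of constants is therefore of the form $y$ or $\hat y$, where $y$ is the same combination of $\mathbf 1_V,\ell,\mathbf 1_Y,\mathbf 1_Z$ in both graphs. The graphs have equally many nodes in each of the five classes, and equally many edges between any two classes. Their summation features thus have identical joint histograms at every depth.
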